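# Pooling young experts in stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how short the independent runs of a stochastic subgradient process can be when their outputs are combined only once. The random subgradients are only assumed to be bounded. Suppose that the expected cost is strongly convex and that its gradient is smooth of order $p$ at an interior optimum. Then runs of length $O(\epsilon^{-1/p})$ suffice for accuracy $\epsilon$, in any dimension, with a total effort of the same order as that of the best sequential method. For an analytic expected cost, the length drops to $O(\ln^4\frac1\epsilon)$. The runs use random complex step sizes, which cancel the bias created by the noise. We prove a matching lower bound in high dimension for every $p$, and show that without strong convexity no finite order of smoothness shortens the runs.

**Keywords:** Stochastic programming, Stochastic subgradient, Parallel computation, Bias reduction, Lower complexity bound.

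## 1 Introduction

The simplest way to parallelize a stochastic optimization process is to run independent copies and average the results. Nesterov and Vial [8] describe this as pooling $K$ experts, each of whom has learned from $N$ scenarios. Their experts need $N$ of order $\epsilon^{-2}$, or about $\epsilon^{-1}$ under strong convexity. They find no use for differentiability, and they close by asking, informally, how generally a crowd of young experts is preferable to one experienced expert.

It has since been shown that a single run already reaches high confidence at logarithmic cost [7]. The remaining question concerns accuracy. Can a pool be far more accurate than its members, without wasting scenarios? The obstacle is that averaging removes the fluctuations of the experts but keeps their common bias. We show that the answer is governed by the differentiability of the *expected* cost.

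Consider the problem

$$\min\{\phi(x)\equiv E_\xi f(x,\xi):\ x\in Q\},\tag{1}$$

where $Q\subset R^n$ is convex and compact and $f$ is convex in $x$. Let $x^*$ be a solution and $\phi^*=\phi(x^*)$. An oracle returns a measurable subgradient $G(x,\xi)\in\partial_xf(x,\xi)$ for a fresh scenario $\xi$. Put $g(x)=E_\xi G(x,\xi)$. We make two assumptions.

1. $\|G(x,\xi)\|\le L$ for all $x\in Q$ and all $\xi$.
2. $\langle g(x),x-x^*\rangle\ge\lambda\|x-x^*\|^2$ on $Q$, with $\lambda>0$. This holds if $\phi$ is $\lambda$-strongly convex.

As in [8], a random point $\hat x$ is an *$(\epsilon,\beta)$-solution* if $\Pr(\phi(\hat x)-\phi^*\ge\epsilon)\le1-\beta$. Smoothness is required only at the optimum.

**Definition 1** *Let $p\ge2$ be real and $m=\lceil p\rceil-1$. Problem (1) is $(p,r)$-regular if $Q$ contains the ball of radius $r$ around $x^*$, and there are a symmetric matrix $A$ and $k$-linear maps $P_k$ with operator norms $\|P_k\|\le\lambda r^{1-k}$ such that*

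$$\Big\|g(x^*+u)-Au-\sum_{k=2}^mP_k(u,\dots,u)\Big\|\le\lambda r\Big(\frac{\|u\|}r\Big)^p,\qquad\|u\|\le r.\tag{2}$$

By Taylor's formula, this holds for some $r$ whenever $x^*$ is interior and the $m$-th derivative of $g$ is Hölder continuous near $x^*$ with exponent $p-m$. If $\phi$ is analytic near $x^*$, one value of $r$ serves for all integers $p$. The costs $f(\cdot,\xi)$ may be nonsmooth, and the law of the noise $G(x,\xi)-g(x)$ may depend on $x$ arbitrarily.

Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line, and

$$\kappa=\frac L{\lambda r},\qquad\ell=\ln\frac2{1-\beta}.$$

Our main result is that, for $N\ge C(p\kappa)^4$ and $K\ge\ell$, a pool attains the accuracy

$$\frac{L^2\ell}{\lambda NK}+\lambda r^2\Big(\frac{\kappa^2}N\Big)^p\tag{3}$$

up to a factor depending only on $p$. In high dimension no pool does better (Theorems 2 and 3). The first term is the error of an ideal expert who sees all $NK$ scenarios. Thus the population can grow like $N^{p-1}$ with no loss of efficiency. In the analytic case it can grow exponentially in $N^{1/4}$.

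The closest earlier result is due to Zhang, Duchi and Wainwright [15]. They show that averaging sample minimizers is efficient for $K$ up to order $N$, and up to order $N^2$ after a bootstrap correction. These ranges correspond to $p=2$ and $p=3$, and require the individual costs to be smooth. Richardson–Romberg extrapolation of stochastic gradient runs [3] requires the noise covariance to be smooth in $x$. Multilevel randomization [2] needs no smoothness, but its longest runs are as long as a sequential one. Errors of the form (3) also appear in the estimation of smooth functionals [5].

On the negative side, Salehkaleybar, Sharifnassab and Golestani [11] treat costs with Lipschitz gradients, which corresponds to $p=1$. Related lower bounds are given in [1, 14]. Our lower bound uses the idea, present in [1, 11], that an expert cannot tell which part of its data will matter.

Two older ideas lie behind our scheme. Stefanski [12] adds imaginary Gaussian noise to remove the bias of an analytic function of a normal observation. Lyness and Moler [6] compute derivatives by averaging over a complex circle. We know of no earlier use of random complex step sizes to remove the bias of stochastic approximation.

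Section 2 describes the learning process, and Section 3 estimates its complexity. Section 4 gives the lower bounds. The last section summarizes the estimates and applies them to problems with recourse.

## 2 Learning with complex step sizes

### 2.1 Probabilistic tools

For a random vector $X$, let $\|X\|_\psi=\inf\{w>0:\ Ee^{\|X\|/w}\le2\}$. This is a norm. We use the following consequences of the inequalities of Pinelis [9, Theorems 3.3 and 3.5].

**Theorem 1** *The following hold in every Euclidean space.*

*(a) If $\eta_1,\dots,\eta_T$ are martingale differences with $\|\eta_t\|\le D$, then $\|\frac1T\sum_t\eta_t\|_\psi\le CD/\sqrt T$.*

*(b) If $X_1,\dots,X_K$ are independent copies of $X$ and $K\ge\ell$, then*

$$\Pr\Big(\Big\|\frac1K\sum_jX_j-EX\Big\|>C\|X\|_\psi\sqrt{\ell/K}\Big)\le2e^{-\ell}.$$

The next estimate is of a standard type; compare [4]. We write $E_t$ for expectation conditional on the history before step $t$.

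**Lemma 1** *Let $a\ge4$ and $h_t=a/(\lambda t)$. Suppose that, for all $t\ge1$, $u_t$ is determined before step $t$ and*

$$\|u_{t+1}\|\le\|u_t-h_tv_t\|,\qquad\|v_t\|\le D,\qquad\langle E_tv_t,u_t\rangle\ge\tfrac\lambda2\|u_t\|^2.$$

*Then $E\exp(\gamma_t\|u_t\|^2)\le e$, where $\gamma_t=\lambda^2t/(8aD^2)$.*

**Proof:**
The assumptions give $\|u_t\|\le2D/\lambda$, which proves the claim for $t\le2a$. Let $t\ge a$. Since $\gamma_{t+1}h_t^2D^2\le a/(4t)$, Hoeffding's lemma gives

$$\begin{aligned}\ln E_te^{\gamma_{t+1}\|u_{t+1}\|^2}&\le\gamma_{t+1}\big(1-\lambda h_t+2\gamma_{t+1}h_t^2D^2\big)\|u_t\|^2+\gamma_{t+1}h_t^2D^2\\&\le\Big(1+\frac1t\Big)\Big(1-\frac a{2t}\Big)\gamma_t\|u_t\|^2+\frac a{4t}\\&\le\Big(1-\frac a{4t}\Big)\gamma_t\|u_t\|^2+\frac a{4t}.\end{aligned}$$

Jensen's inequality now carries the claim from $t$ to $t+1$. △

### 2.2 Random multipliers

**Lemma 2** *For every integer $m\ge1$ there is a random pair $(\tau,\omega)\in[-m,m]\times\mathbb C$ with $|\omega|\le6$ such that*

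$$E(\omega\tau^k)=i^k\quad(0\le k\le m),\qquad E(\omega^j\mid\tau)=0\quad(j\ge2).$$

**Proof:**
Let $S$ be a complex polynomial of degree at most $m$ with $|S|\le1$ on $[-m,m]$. The polynomial $v^mS(m(v+v^{-1})/2)$ is bounded by one on the unit circle, hence in the unit disc. Take $v=-ie^{-t}$ with $\sinh t=1/m$. This gives $|S(i)|\le e^{mt}\le e$.

By the Hahn–Banach and Riesz theorems, the functional $S\mapsto S(i)$ is represented by a complex measure on $[-m,m]$ of total variation at most $e$. Thus there are a random $\tau\in[-m,m]$ and a function $w$, with $|w|\le e$, such that $E(w(\tau)\tau^k)=i^k$ for $k\le m$.

Let $\vartheta$ be independent of $\tau$, with density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$. Then $Ee^{i\vartheta}=\frac12$ and $Ee^{ij\vartheta}=0$ for $j\ge2$. Put $\omega=2e^{i\vartheta}w(\tau)$. △

The law of the pair depends only on $m$, and by Carathéodory's theorem $\tau$ needs at most $2m+3$ values. For $m=2$, one may use the complex measure with masses $\frac54$ at $0$ and $-\frac18\pm\frac i4$ at $\pm2$.

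The first property in Lemma 2 allows evaluation at complex points through real queries. For a polynomial map $S$ of degree at most $m$ and $u\in\mathbb C^n$,

$$E\big[\omega\,S(\operatorname{Re}u+\tau\operatorname{Im}u)\big]=S(u).\tag{4}$$

The second property eliminates the noise. Let $U$ be a polynomial in the complex coordinates of $u$. Let $G$ be a bounded random vector depending only on $\tau$ and an independent scenario. Expanding in powers of $\omega$ gives the exact identity

$$E\,U(u-h\omega G)=U(u)-h\,U'(u)\big[E(\omega G)\big].\tag{5}$$

With a real step size, the right-hand side would also contain the higher moments of $G$. These terms are the source of the bias.

### 2.3 The experts and the pool

We give $\mathbb C^n$ its Hermitian norm and regard it as a Euclidean space with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. The symbol $\pi$ denotes projection. All draws below are independent.

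**Individual learning process** (6)

0. **Initialization.** Set $T=\lfloor N/3\rfloor$, $b=r/(800p)$ and $h_t=4p/(\lambda t)$. Choose $x_1\in Q$.
1. **Localization** $(t=1,\dots,T)$. Draw $\xi$ and set $x_{t+1}=\pi_Q\big(x_t-\frac4{\lambda t}G(x_t,\xi)\big)$.
2. Set $z_1=y=x_{T+1}$ and $Z=\{z\in\mathbb C^n:\|z-y\|\le b\}$.
3. **Complex steps** $(t=1,\dots,2T-1)$. Draw $\xi$ and a pair $(\tau_t,\omega_t)$ from Lemma 2. Set
$$v_t=\omega_t\,G\big(\pi_Q(\operatorname{Re}z_t+\tau_t\operatorname{Im}z_t),\xi\big),\qquad z_{t+1}=\pi_Z(z_t-h_tv_t).$$
4. Output $\bar x=\pi_Q\big(\frac1T\sum_{t=T}^{2T-1}\operatorname{Re}z_t\big)$.

Each step calls the oracle once, at a real feasible point. The pool is the plain average of $K$ independent outputs:

$$\hat x=\frac1K\sum_{j=1}^K\bar x_j.\tag{7}$$

## 3 Complexity estimates for regular problems

In this section the problem is $(p,r)$-regular. Assumption 2 gives $\kappa\ge1$. Together with (2) for $u\to0$, it also gives $A\succeq\lambda I$. Taking $\|u\|=r/2$ in (2), we get $\|Au\|\le L+\lambda r$. Hence $\|A\|\le4L/r$.

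Extend the maps $P_k$ to $\mathbb C^n$ by multilinearity. Splitting each argument into real and imaginary parts shows that the norm grows by a factor of at most $2^{k/2}$. From now on we use these complex norms. Put $s=r/8$ and $P(u)=\sum_{k=2}^mP_k(u,\dots,u)$. Then

$$\sum_{k=2}^m\|P_k\|s^{k-1}\le8\lambda\sum_{k\ge2}(\sqrt2/8)^k\le\frac\lambda2.\tag{8}$$

### 3.1 Stability of the process

Call the point $y$ in (6) *good* if $\|y-x^*\|\le b/2$. In this subsection and the next, we condition on a good $y$. Then $x^*\in Z$, and $u_t=z_t-x^*$ satisfies $\|u_t\|\le3b/2$.

**Lemma 3** *We have $E_tv_t=Au_t+P(u_t)+d_t$, where*

$$\|d_t\|\le6\lambda r\Big(\frac{2p\|u_t\|}r\Big)^p,\qquad\|P(u_t)\|+\|d_t\|\le\frac\lambda{2p}\|u_t\|.$$

**Proof:**
The point $\operatorname{Re}z_t+\tau_t\operatorname{Im}z_t$ is within $2p\|u_t\|\le r/200$ of $x^*$, so its projection on $Q$ is inactive. The decomposition and the first bound follow from (2) and (4). Since $48p^2\le200^{p-1}$ for $p\ge2$,

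$$\|d_t\|\le12p\cdot200^{1-p}\lambda\|u_t\|\le\frac\lambda{4p}\|u_t\|.$$

Finally, (8) gives $\|P(u_t)\|\le\lambda\|u_t\|^2/(2s)\le\lambda\|u_t\|/(100p)$. △

Thus Lemma 1 applies to $u_t$, with $a=4p$ and $D=6L$. For every $j\ge1$ it yields

$$\|u_t\|_\psi\le\frac{CL\sqrt p}{\lambda\sqrt t},\qquad(E\|u_t\|^j)^{1/j}\le\frac{CL\sqrt{pj}}{\lambda\sqrt t}.\tag{9}$$

Put $\delta_t=C_1p^2\kappa/\sqrt t$. For a sufficiently large absolute constant $C_1$,

$$E\big(4\|u_t\|/b\big)^j\le\delta_t^{\,j}\quad(1\le j\le p+1),\qquad E\|d_t\|\le\lambda s\,\delta_t^{\,p}.\tag{10}$$

Call $t$ *late* if $\delta_{t+1}<1$. After enlarging $C_1$, every late $t$ satisfies

$$t\ge2p,\qquad h_tm\|A\|\le1,\qquad6Lh_t\le b/4.$$

Write $u_{t+1}=u_t-h_tv_t+q_t$, where $q_t$ is the displacement caused by $\pi_Z$. Always $\|q_t\|\le6Lh_t$. For late $t$, we have $q_t=0$ unless $\|u_t\|>b/4$. By (10) and Markov's inequality,

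$$E\|q_t\|\le6Lh_t\delta_t^{\,p+1}=48\lambda s\,h_t\,\kappa\delta_t^{\,p+1}\qquad(t\text{ late}).\tag{11}$$

### 3.2 The bias

The distance from $z_t$ to $x^*$ is typically of order $t^{-1/2}$. We now show that polynomials in $u_t$ without constant term nevertheless have expectations of order $t^{-p/2}$.

Let $\mathcal U$ be the space of tuples $U=(U_1,\dots,U_m)$, where $U_k$ is a complex $k$-linear form on $\mathbb C^n$. Define

$$U(u)=\sum_{k=1}^mU_k(u,\dots,u),\qquad\|U\|_s=\sum_{k=1}^m\|U_k\|s^k,\qquad\mu_t=\sup_{\|U\|_s\le1}|E\,U(u_t)|.$$

If $\|U\|_s\le1$ and $\|u\|\le s/2$, then $|U(u)|\le1$ and $\|U'(u)\|\le1/s$.

**Lemma 4** *For all $t$, we have $\mu_t\le192\,\Delta_t$, where $\Delta_t=\delta_t^{\,p}+\kappa\delta_t^{\,p+1}$.*

**Proof:**
Since $\mu_t\le1$, the claim holds when $\delta_t\ge1$. It remains to pass from a late $t$ to $t+1$. Write $h=h_t$ and let $\|U\|_s\le1$.

The polynomial $U'(u)[Au+P(u)]$ is a sum of forms, each obtained by inserting $A$ or some $P_j$ into one argument of some $U_k$. Let $\mathcal LU\in\mathcal U$ collect the forms of degree at most $m$, and let $W(u)$ be the sum of the others.

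We first bound $U-h\mathcal LU$. The form $U_k$ and its insertions of $A$ contribute

$$\frac1k\sum_{j=1}^kU_k(\cdot,\dots,(I-khA)\,\cdot,\dots,\cdot),$$

where the matrix acts on the $j$-th argument. This form has norm at most $(1-kh\lambda)\|U_k\|$, since $kh\|A\|\le1$. By (8), the insertions of the maps $P_j$ into $U_k$ have total weighted norm at most

$$k\|U_k\|\sum_j\|P_j\|s^{k+j-1}\le\frac{k\lambda}2\|U_k\|s^k.$$

The forms in $W$ have degree at least $m+1\ge p$. Consequently,

$$\|U-h\mathcal LU\|_s\le1-\frac{\lambda h}2,\qquad|W(u_t)|\le\frac{m\lambda}2\Big(\frac{\|u_t\|}s\Big)^p\le\lambda\Big(\frac{4\|u_t\|}b\Big)^p.$$

By (5) and Lemma 3,

$$E_tU(u_t-hv_t)=(U-h\mathcal LU)(u_t)-hW(u_t)-hU'(u_t)[d_t].$$

Both $u_t-hv_t$ and $u_{t+1}$ have norm at most $2b\le s/2$. So the values of $U$ at these points differ by at most $\|q_t\|/s$. Using (10), (11) and $\lambda h=4p/t$, we obtain

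$$\mu_{t+1}\le\Big(1-\frac{2p}t\Big)\mu_t+192\,\frac pt\,\Delta_t.$$

If $\mu_t\le192\Delta_t$, the right-hand side is at most $192(1-p/t)\Delta_t$. This is at most $192\Delta_{t+1}$, because $\Delta_{t+1}\ge(1+1/t)^{-(p+1)/2}\Delta_t$. △

### 3.3 Pooling the outputs

We now remove the conditioning on $y$. The next proof starts from the decomposition of averaged iterates used by Polyak and Juditsky [10].

**Lemma 5** *Let $T\ge C_1^2(p\kappa)^4$ and $X=A(\bar x-x^*)$. Then*

$$\|EX\|\le C\lambda r\,\delta_T^{\,p},\qquad\|X\|_\psi\le CL/\sqrt T.$$

**Proof:**
We have $\kappa\delta_T\le1$. Hence every $t\ge T$ is late and satisfies $\Delta_t\le2\delta_T^{\,p}$.

First condition on a good $y$. The projection in Step 4 is then inactive. Put $\eta_t=v_t-E_tv_t$, so that $\|\eta_t\|\le12L$. Then

$$X=\operatorname{Re}\frac1T\sum_{t=T}^{2T-1}\Big(\frac{u_t-u_{t+1}}{h_t}-P(u_t)-d_t-\eta_t+\frac{q_t}{h_t}\Big).\tag{12}$$

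For any sequence $(w_t)$, summation by parts gives

$$\frac1T\sum_{t=T}^{2T-1}\frac{w_t-w_{t+1}}{h_t}=\frac\lambda{4pT}\Big(Tw_T+\sum_{t=T+1}^{2T-1}w_t-(2T-1)w_{2T}\Big).\tag{13}$$

The absolute values of the coefficients on the right add up to at most $\lambda/p$.

*The mean.* Applying linear functionals to $u_t$ and $P(u_t)$, we get $\|Eu_t\|\le s\mu_t$ and, by (8), $\|EP(u_t)\|\le\lambda s\mu_t/2$. The bound on $EX$ now follows from Lemma 4 and (10)–(13).

*The fluctuations.* By (9), (13) and Lemma 3, the first three terms of (12) contribute at most $CL/\sqrt T$ to $\|X\|_\psi$. So does the fourth, by Theorem 1(a).

For the last term, suppose that $q_t\ne0$. Then $z_{t+1}$ lies on the boundary of $Z$, and $-q_t=\|q_t\|(z_{t+1}-y)/b$. As $y$ is good, $\operatorname{Re}\langle z_{t+1}-y,u_{t+1}\rangle\ge b^2/2$. Therefore

$$\|u_t-h_tv_t\|^2=\|u_{t+1}-q_t\|^2\ge\|u_{t+1}\|^2+b\|q_t\|,$$

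and this also holds when $q_t=0$. Since $\operatorname{Re}\langle E_tv_t,u_t\rangle\ge0$, it follows that

$$\frac{\|q_t\|}{h_t}\le\frac{\|u_t\|^2-\|u_{t+1}\|^2}{b\,h_t}-\frac2b\operatorname{Re}\langle\eta_t,u_t\rangle+\frac{36L^2h_t}b.$$

Average this inequality over $t$. The first term is controlled by (13), (9) and $\|u_t\|^2/b\le2\|u_t\|$. The second is a martingale difference bounded by $36L$. The third is at most $CLp^2\kappa/T$. Each average thus has $\psi$-norm at most $CL/\sqrt T$.

*The remaining values of $y$.* Put $Y=\|y-x^*\|$. Lemma 1, with $a=4$ and $D=L$, gives $\|Y^2\|_\psi\le CL^2/(\lambda^2T)$. It also gives $E(4Y/b)^{p+1}\le\delta_T^{\,p+1}$, as in (10). If $Y>b/2$, then $\|\bar x-x^*\|\le Y+b\le3Y$. Hence, for every $j\ge1$,

$$\|X\|\,1_{\{Y>b/2\}}\le\frac{6Lb}r\Big(\frac{2Y}b\Big)^j.$$

With $j=p+1$, the expectation is at most $L\delta_T^{\,p+1}\le\lambda r\delta_T^{\,p}$. With $j=2$, the $\psi$-norm is at most $CLp\kappa^2/T\le CL/\sqrt T$. △

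**Theorem 2** *Let problem (1) be $(p,r)$-regular, let $N\ge C(p\kappa)^4$, and let $K\ge\ell$. Then the output of (6)–(7) is an $(\epsilon,\beta)$-solution with*

$$\epsilon=\frac{CL^2\ell}{\lambda NK}+\lambda r^2\Big(\frac{Cp^4\kappa^2}N\Big)^p.$$

**Proof:**
Let $u=\hat x-x^*$. By Lemma 5 and Theorem 1(b), with probability at least $\beta$,

$$\|Au\|\le\Gamma\equiv CL\sqrt{\frac\ell{NK}}+C\lambda r\,\delta_T^{\,p}.$$

The conditions on $N$ and $K$ ensure that $\Gamma\le\lambda r/2$. Hence $\|u\|\le\Gamma/\lambda\le r/2$. Now (2) gives $\|g(\hat x)-Au\|\le3\lambda\|u\|^2/r\le\frac32\Gamma$. By convexity,

$$\phi(\hat x)-\phi^*\le\langle g(\hat x),u\rangle<3\Gamma^2/\lambda.$$

Substituting $\Gamma$ and $\delta_T$ proves the result. △

The constant in the first term does not depend on $p$. We may therefore let $p$ grow as $\epsilon$ decreases.

**Corollary 1** *Let $\epsilon\le\lambda r^2/10$. For a $(p,r)$-regular problem, an $(\epsilon,\beta)$-solution is obtained with*

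$$N=\Big\lceil Cp^4\kappa^2\max\Big\{\kappa^2,\Big(\frac{\lambda r^2}\epsilon\Big)^{1/p}\Big\}\Big\rceil,\qquad K=\Big\lceil C\ell\max\Big\{1,\frac{L^2}{\lambda\epsilon N}\Big\}\Big\rceil.$$

*If the problem is $(p,r)$-regular for all integers $p\ge2$ with the same $r$, one can take*

$$N=\Big\lceil C\kappa^4\ln^4\frac{\lambda r^2}\epsilon\Big\rceil.$$

*In both cases the total number of oracle calls is at most $C\ell\,\big(L^2/(\lambda\epsilon)+N\big)$.*

**Proof:**
The first choice makes each term in Theorem 2 at most $\epsilon/2$. For the second, take $p=\lceil\ln(\lambda r^2/\epsilon)\rceil$. △

## 4 Lower complexity bounds

We now allow stronger experts and arbitrary pooling rules. In a *one-shot scheme*, $K$ experts work without communicating and each sends one report. The output is any function of the reports, and all parties may share random numbers. The function $f$ is known, but the law of $\xi$ is not. We consider two kinds of scheme.

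1. Each expert sees $N$ independent scenarios in full, computes without restriction, and reports $B$ bits.
2. Each expert makes $N$ adaptive oracle calls, receives values and subgradients, and reports everything it has seen. In this case, put $B=1$ in the dimension requirement below.

**Theorem 3** *Let $p\ge2$, $\kappa\ge10$, $N\ge\kappa^2$, $0.9\le\beta<1$, $K\ge\ell$ and $n\ge CN\ln(2NKB)$. For every one-shot scheme there is a $(p,r)$-regular problem, with constants $L$ and $\lambda$, on which its output is not an $(\epsilon,\beta)$-solution for*

$$\epsilon=\frac{cL^2\ell}{\lambda NK}+\lambda r^2\Big(\frac{c\kappa^2}N\Big)^p.$$

**Proof:**
It suffices to treat the two terms separately. Let $Q=\{x:\|x\|\le2r\}$.

*Construction for the second term.* Put $J=6N$. Choose $n_0=O(\ln(2NKB))$ such that $q=2^{n_0}\ge100KNB(2n_0+1)$. A volume argument gives $q$ points $w_a$ in the unit ball of $R^{n_0}$ at mutual distances at least $\frac12$. Index them by the field with $q$ elements.

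Let $\Theta$ consist of the vectors of values, at $J$ fixed field elements, of all polynomials of degree less than $3N$. Then $|\Theta|=q^{3N}$, and distinct members of $\Theta$ differ in at least $J/2$ places.

Single out in $x$ a scalar coordinate $x^0$, with unit vector $e_0$, and blocks $x^1,\dots,x^J\in R^{n_0}$. For $\theta\in\Theta$, let $y_\theta$ have blocks $Lw_{\theta_j}/(4\lambda J)$ and all other coordinates zero. Put $\rho=L/(60\lambda\sqrt N)\le r/60$. Then

$$\|y_\theta\|\le r/9,\qquad\|y_\theta-y_{\theta'}\|\ge\frac L{8\lambda\sqrt{2J}}>2\rho\quad(\theta\ne\theta').$$

Fix a smooth function $\chi$ equal to one on $[0,\frac14]$ and to zero on $[1,\infty)$. Let $H(x)=x^0\chi(\|x\|^2)$. Its derivatives of each order are bounded independently of $n$. Let $C_0\ge1$ bound the first two, and put

$$\alpha=\frac{\lambda r}{2C_0}\Big(\frac\rho{4r}\Big)^p\le\frac{\lambda\rho}{8C_0}.$$

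A scenario is $\xi=(j,a,\sigma)$, with $\sigma\in\{-1,1\}^\Theta$. Its cost is

$$f(x,\xi)=\lambda\|x\|^2-\frac L2\langle w_a,x^j\rangle-\alpha\rho\sum_{\theta'\in\Theta}\sigma_{\theta'}H\Big(\frac{x-y_{\theta'}}\rho\Big).$$

The terms of the sum have disjoint supports. Hence $f$ is $\lambda$-strongly convex, and its gradient on $Q$ has norm at most $5\lambda r+L/2\le L$.

An instance is specified by a pair $(\theta,\sigma)$. The index $j$ is uniform on $\{1,\dots,J\}$, we take $a=\theta_j$, and $\sigma$ is the same in all scenarios. The solution is

$$x^*=y_\theta+\sigma_\theta\frac\alpha{2\lambda}e_0.$$

Within distance $\rho/4$ of $x^*$, we have $g(x)=2\lambda(x-x^*)$. Elsewhere the two sides differ by at most $2C_0\alpha=\lambda r(\rho/(4r))^p$. The instance is therefore $(p,r)$-regular, with $A=2\lambda I$ and $P_k=0$. Moreover, if $\sigma_\theta\hat x^0\le0$, then

$$\phi(\hat x)-\phi^*\ge\frac{\alpha^2}{8\lambda}\ge\lambda r^2\Big(\frac{c\kappa^2}N\Big)^p.\tag{14}$$

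*The reports do not reveal $\sigma_\theta$.* Draw $\theta$ and $\sigma$ uniformly and independently, and fix the random numbers of the scheme. An oracle answer is determined by the query, the pair $(j,a)$ and at most one entry of $\sigma$. So for both kinds of scheme, each report can be encoded by $B'=NB(2n_0+1)$ bits.

Let $\mathcal R(\sigma)$ list the report of every expert for every possible sequence of $N$ pairs $(j,a)$. This list has at most $KB'(Jq)^N\le q^{2N+1}/100$ bits. The entries of $\sigma$ are independent, so their mutual informations with $\mathcal R$ satisfy

$$\frac1{|\Theta|}\sum_{\theta\in\Theta}I(\sigma_\theta;\mathcal R)\le\frac{q^{2N+1}}{100\,q^{3N}}\le\frac1{100}.$$

For fixed $\theta$, the actual reports are functions of $\mathcal R$ and of draws independent of $\sigma$. By Pinsker's inequality, the sign $\sigma_\theta$ is guessed correctly with probability at most $\frac12+\sqrt{1/200}<0.6$. Averaging over the random numbers, we find an instance on which (14) holds with probability at least $0.4$.

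*The first term.* Let $f(x,\xi)=\lambda\|x\|^2-\frac L2\xi x^0$, where $\xi\in\{-1,1\}$ has mean $\gamma$ or $-\gamma$, and

$$\gamma^2=\frac1{16NK}\ln\frac1{1-\beta}\le\frac1{16\kappa^2}.$$

Both instances are $(p,r)$-regular, and a wrong sign of $\hat x^0$ costs at least $L^2\gamma^2/(16\lambda)$. The Kullback–Leibler divergence between the two laws of all $NK$ scenarios is at most $3NK\gamma^2$. For two laws at divergence $D$, any test errs with probability at least $\frac14e^{-D}$ under one of them [13, Theorem 2.2]. Here this is at least $\frac14(1-\beta)^{3/16}>1-\beta$. △

The first construction also shows that strong convexity is indispensable.

**Corollary 2** *Let $N\ge100$, let $n$ be as in Theorem 3, and let $Q$ be the ball of radius $R$. For every one-shot scheme there is a problem with convex, infinitely differentiable costs such that*

$$\|\nabla f\|\le L,\qquad\|\nabla^kf\|\le\frac{C(k)\,LR^{1-k}}{\sqrt N}\quad(k\ge2)$$

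*on $Q$, and $\phi(\hat x)-\phi^*\ge cLR/\sqrt N$ with probability at least $0.4$.*

**Proof:**
The argument for (14) makes no use of the conditions on $K$ and $\beta$. Apply it with $p=2$, $r=R/2$ and $\lambda=L/(r\sqrt N)$. Then $\kappa^2=N$, $\rho=R/120$ and $\alpha\le\lambda\rho$, which gives the bounds on the derivatives. △

As $N$ grows, these costs satisfy any prescribed positive bounds on finitely many higher derivatives. Thus, for merely convex problems in high dimension, the length $N\approx(LR/\epsilon)^2$ used in [8] is optimal under every finite order of smoothness.

## 5 Conclusion

A crowd of young experts can replace an experienced one when the expected cost is both strongly convex and smooth. Smoothness leaves the order of the total effort unchanged, but it determines how finely that effort can be divided. Table 1 gives the estimates as $\epsilon\to0$, with the other problem data fixed.

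| | Regular of order $p$ | Analytic |
|---|---|---|
| Length of each run $N$ | $\Theta(\epsilon^{-1/p})$ | $O(\ln^4\frac1\epsilon)$ |
| Number of experts $K$ | $O(\ell\,\epsilon^{-1+1/p})$ | $O(\ell\,\epsilon^{-1}\ln^{-4}\frac1\epsilon)$ |
| Total effort $KN$ | $\Theta(\ell/\epsilon)$ | $\Theta(\ell/\epsilon)$ |

Table 1: Complexity of pooling for strongly convex problems

The analytic case covers a classical family of problems with recourse. Let $f(x,\xi)=f_0(x)+V(\xi-Wx)$, where $f_0$ is a strongly convex quadratic and $V$ is the value function of a linear program with fixed complete recourse. Let $\xi$ be Gaussian with covariance $\Sigma\succ0$. Denote by $L_0$ a bound on the subgradients of the recourse term with respect to $x$, and put $D=\|\Sigma^{-1/2}W\|$.

Differentiating the Gaussian density produces Hermite polynomials, whose $L^2$ norms are $\sqrt{k!}$. Hence $\|\nabla^kg\|\le L_0D^k\sqrt{k!}$ for $k\ge2$. If $x^*$ is interior, the problem is therefore regular of every integer order, with

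$$r=\min\Big\{\operatorname{dist}(x^*,\partial Q),\ \frac1D,\ \frac\lambda{L_0D^2}\Big\}.$$

Although the recourse cost is piecewise linear in every scenario, each processor needs to solve only $O(\ln^4\frac1\epsilon)$ second-stage programs and report one vector.

Some questions remain open. Our process uses $\lambda$, $r$ and $p$ as inputs, and its absolute constants are large. We have not treated solutions on the boundary of $Q$. The lower bounds require a dimension that grows with $N$, and we do not claim that the fourth power of the logarithm is optimal.
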